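# AN OPTIMAL FIXED STABILIZING TERM FOR BUNDLE METHODS ON LIPSCHITZ CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized bundle method may be stabilized by almost any convex function. We ask which one is best if it is chosen once and never adjusted. The criterion is the dimension-free number of iterations needed to minimize a Lipschitz convex function within $\varepsilon$, starting at bounded Euclidean distance from a minimizer. For the quadratic term the classical bound is $O(\varepsilon^{-3})$. We prove that any fixed positive multiple of $\|d\|^p$, $p>1$, gives $O(\varepsilon^{-\max\{q+1,\,p-1\}})$, where $1/p+1/q=1$, provided that the aggregate cut is retained at every step. The exponent is smallest at $p=2+\sqrt2$, where it equals $1+\sqrt2$. We give matching lower bounds for both the full bundle and the two-cut bundle, with the worst case taken over initial bundles of at most four cuts. For these two methods, no stabilizing term whose conjugate is bounded on a fixed ball of radius 2, uniformly in the dimension, achieves $o(\varepsilon^{-(1+\sqrt2)})$. A radial, dimension-independent term achieves the optimal order only if it is comparable to $\|d\|^{2+\sqrt2}$ near the origin.

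**Key words.** nondifferentiable optimization, bundle methods, stabilization, worst-case complexity

**AMS subject classifications.** 90C25, 90C60

**Introduction.** We consider the problem

$$f_*=\min_x\{f(x):x\in\mathbb R^n\},\tag{0.1}$$

where $f$ is convex, Lipschitz, and accessible through an oracle for values and subgradients. A bundle method keeps a current point $\bar x$ and a lower model of $f$. It probes $f$ at a point $\bar x+d$ that minimizes the model plus a *stabilizing term* $D(d)$. If $f$ has decreased enough, the current point moves there, in a *serious step* (SS). Otherwise only the model changes, in a *null step* (NS).

Frangioni [Fr02] proved convergence for a very large class of stabilizing terms, and closed by suggesting that some of them might outperform the quadratic one in practice. We study a worst-case version of this suggestion: *which member of the class is the fastest?* To separate the effect of $D$ from that of a tuning rule, we keep $D$ fixed during the run and independent of the target accuracy.

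The answer comes from two opposing effects. Suppose that an aggregate subgradient of norm $s$ produces a step of length $\psi(s)$. If steps are short, the method can be forced to take about $1/\psi(\varepsilon)$ SS, with about $\varepsilon^{-2}$ NS before each. If steps are long, a single NS sequence can last about $1/\psi^{-1}(\varepsilon)$ iterations. For $\psi(s)=s^a$ the two exponents are $2+a$ and $1/a$. The quadratic term, $a=1$, does not balance them, while $a=\sqrt2-1$ does. We prove the corresponding upper bound for powers of the norm (Theorem 2.4). We then show that, for the full and the two-cut bundle, no fixed term does better, radial or not (Theorem 6.2). This lower bound requires a uniformity condition in the dimension and allows up to four initial cuts.

Section 1 describes the algorithm and the complexity measure, and section 2 proves the upper bound. Section 3 reduces general stabilizing terms to radial ones. Sections 4 and 5 construct slow SS and NS sequences, which are combined in section 6. Extensions are given in section 7, earlier work is discussed in section 8, and section 9 concludes.

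All norms are Euclidean, and $B(r)$ is the closed ball of radius $r$ around 0. The conjugate of $D$ is $D^*$, and $X_*$ is the set of minimizers of $f$. A *cut* is an affine minorant of $f$. We write $F\asymp G$ when $F/G$ lies between two positive constants.

## 1. The bundle algorithm

**1.1. The master problems.** A stabilizing term is a closed convex function $D$ whose conjugate $H=D^*$ is finite, has compact level sets, and satisfies $H\ge H(0)=0$. These are conditions (P1)–(P3) of [Fr02] in dual form. Given the current point $\bar x_i$ and a finite convex model $f_i$, the primal and dual master problems are

$$\min_d\{f_i(\bar x_i+d)+D(d)\},\qquad \min_z\{f_i^*(z)-z\cdot\bar x_i+H(-z)\}.$$

By Fenchel duality both have solutions, and $d$ and $z$ solve them if and only if

$$z\in\partial f_i(\bar x_i+d),\qquad d\in\partial H(-z).\tag{1.1}$$

We then call $(d,z)$ a *pair*.

**1.2. The iteration.** Fix $m\in(0,1)$. The initial model satisfies $f_1\le f$ and dominates a linearization of $f$ at $\bar x_1$. Iteration $i=1,2,\dots$ is as follows.

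1. Find a pair $(d_i,z_i)$ and set $x_i=\bar x_i+d_i$. The *aggregate cut* and the *predicted decrease* are
$$a_i(x)=f_i(x_i)+z_i\cdot(x-x_i),\qquad \delta_i=f(\bar x_i)-f_i(x_i)\ge0.$$
2. Obtain $w_i\in\partial f(x_i)$ and set $\ell_i(x)=f(x_i)+w_i\cdot(x-x_i)$.
3. Set $\bar x_{i+1}=x_i$ (SS) if $f(x_i)\le f(\bar x_i)-m\delta_i$, that is, if
$$f(x_i)-f_i(x_i)\le(1-m)\delta_i.\tag{1.2}$$
Otherwise set $\bar x_{i+1}=\bar x_i$ (NS).
4. Choose a convex model with
$$\max\{a_i,\ell_i\}\le f_{i+1}\le f.\tag{1.3}$$

Condition (1.3) describes the monotone $\beta$-strategies of [Fr02], except that we impose it after SS as well as after NS. The two classical examples are the *full bundle*, $f_{i+1}=\max\{f_i,\ell_i\}$, and the *two-cut bundle*, $f_{i+1}=\max\{a_i,\ell_i\}$. We put $\Delta_i=f(\bar x_i)-f_*$.

**1.3. The complexity measure.** A *normalized instance* consists of:

- a convex 1-Lipschitz function $f$;
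- a point $\bar x_1$ within distance 1 of a minimizer;
- a model $f_1$ that is the maximum of at most four cuts, one of them a linearization at $\bar x_1$.

A *family* assigns a stabilizing term $D^{(n)}$ to each dimension $n$. We always require of its conjugates that

$$\text{(U)}\qquad \sup_n\ \sup_{z\in B(2)}H^{(n)}(z)<\infty.$$

This keeps the steps on normalized instances bounded uniformly in $n$. It is automatic if $D^{(n)}(d)$ is the same function of $\|d\|$ for every $n$.

Fix $m$, a family, and one of the two classical bundles. We define $N(\varepsilon)$ as the supremum of $\#\{i:\Delta_i>\varepsilon\}$ over all dimensions, normalized instances, and runs.

## 2. Complexity with powers of the norm

In this section $p>1$, $1/p+1/q=1$, $t>0$, and

$$D(d)=\frac{t^{1-p}}p\|d\|^p,\qquad H(z)=\frac tq\|z\|^q.\tag{2.1}$$

The function $f$ is $M$-Lipschitz and has a minimizer $x_*$ with $\|\bar x_1-x_*\|\le R$. Any models satisfying (1.3) are allowed. The letters $c,C$ denote positive constants that depend only on $p,t,m,M,R$ and, when it is assumed, on the data of (2.5).

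Since $a_i\le f$, we have $\|z_i\|\le M$. Also, $d_i=-\nabla H(z_i)$. Define

$$\alpha_i=f(\bar x_i)-a_i(\bar x_i)\ge0,\qquad g_i=\alpha_i+H(z_i).$$

Then $\delta_i=g_i+D(d_i)\ge g_i$, and $g_i>0$ whenever $\Delta_i>0$. Optimality in the dual master problem says that

$$g_i=\min\{f(\bar x_i)-a(\bar x_i)+H(\nabla a):\ a\text{ affine},\ a\le f_i\}.\tag{2.2}$$

**2.1. The effect of one step.** Let $E(z,v)=H(z+v)-H(z)-\nabla H(z)\cdot v$.

LEMMA 2.1. *If iteration $i$ is an NS, then*

$$g_{i+1}\le g_i-\gamma(1-m)g_i+E\big(z_i,\gamma(w_i-z_i)\big)\qquad\forall\gamma\in[0,1].\tag{2.3}$$

*If it is an SS, then*

$$g_{i+1}\le2(\Delta_i-\Delta_{i+1})/m.\tag{2.4}$$

*In particular, $g_i\le C$ for all $i$.*

*Proof.* At an NS, the failure of (1.2) gives

$$(\ell_i-a_i)(\bar x_i)=f(x_i)-f_i(x_i)-(w_i-z_i)\cdot d_i\ge(1-m)g_i+\nabla H(z_i)\cdot(w_i-z_i).$$

Using $a=a_i+\gamma(\ell_i-a_i)$ in (2.2) for the index $i+1$ yields (2.3). At an SS, use $a=a_i$ instead:

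$$g_{i+1}\le f(x_i)-f_i(x_i)+H(z_i)\le2\delta_i\le2(\Delta_i-\Delta_{i+1})/m.$$

Finally, $g_1\le tM^q/q$, $\Delta_i\le MR$, and (2.3) with $\gamma=0$ shows that an NS does not increase $g_i$. ∎

LEMMA 2.2. *Let $\nu=\max\{p-1,2/q\}$. At every NS, $g_{i+1}\le g_i-cg_i^{1+\nu}$. If $q\le2$, then also $g_{i+1}\le g_i-c\|z_i\|^{2-q}g_i^2$.*

*Proof.* First let $q\le2$, so that $\nu=p-1$. Concavity of $s\mapsto s^{q/2}$ gives

$$E(z,v)\le\tfrac t2\|z\|^{q-2}\|v\|^2\qquad(z\ne0).$$

Moreover, $E(z,v)\le3t\|v\|^q$. For $\|v\|<\|z\|$ this follows from the last inequality, and for $\|v\|\ge\|z\|$ it follows from the definition of $E$.

Take $\gamma=\gamma_0g_i^{p-1}$ in (2.3), with $\gamma_0$ small enough that $\gamma\le1$. Since $(p-1)q=p$ and $\|w_i-z_i\|\le2M$, the decrease is at least $\big((1-m)\gamma_0-C\gamma_0^q\big)g_i^p$. Taking $\gamma=\gamma_0g_i\|z_i\|^{2-q}$ instead gives a decrease of at least $\big((1-m)\gamma_0-C\gamma_0^2\big)\|z_i\|^{2-q}g_i^2$. Both claims follow for small $\gamma_0$.

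Now let $q>2$, so that $\nu=2/q$. Bounding the Hessian of $H$ gives $E(z,v)\le C(\|z\|+\|v\|)^{q-2}\|v\|^2$. Take $\gamma=\gamma_0g_i^{2/q}$. Both $\|z_i\|$ and $\gamma$ are at most $Cg_i^{1/q}$, so the decrease is at least $\big((1-m)\gamma_0-C\gamma_0^2\big)g_i^{1+2/q}$. ∎

LEMMA 2.3. *For all $i$, $\|\bar x_i-x_*\|\le C$.*

*Proof.* Consider an SS. If $\delta_i\le\Delta_i$, then $a_i(x_i)\ge f_*\ge a_i(x_*)$. As $d_i$ is a nonnegative multiple of $-z_i$, we get $d_i\cdot(x_i-x_*)\le0$. Hence the distance to $x_*$ does not increase.

If $\delta_i>\Delta_i$, then $\Delta_{i+1}\le(1-m)\Delta_i$. Also $D(d_i)\le\delta_i\le\Delta_i/m$, so $\|d_i\|\le C\Delta_i^{1/p}$. The total length of these steps is thus bounded by a geometric series. ∎

**2.2. The overall count.** A growth condition can be included at no extra cost. For $\theta\in[0,1)$ it reads

$$\operatorname{dist}(x,X_*)\le\Gamma\,(f(x)-f_*)^{1-\theta}\quad\text{whenever }f(x)\le f(\bar x_1).\tag{2.5}$$

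The value $\theta=1$ will mean that nothing is assumed.

THEOREM 2.4. *Under the assumptions of this section, the number of iterations with $\Delta_i>\varepsilon$ is at most*

$$C\varepsilon^{-\max\{q+1,\ p-1\}}.$$

*If (2.5) holds, the exponent can be replaced by $\max\{\theta(q+2)-1,\ p-1,\ 2/q\}$.*

*Proof.* The first exponent is the second one at $\theta=1$. Call iteration $i$ *wide* if $g_i>\Delta_i/2$, and *narrow* otherwise. From $a_i\le f$ and Lemma 2.3 or (2.5),

$$\Delta_i\le\alpha_i+\|z_i\|\operatorname{dist}(\bar x_i,X_*)\le g_i+C\|z_i\|\Delta_i^{1-\theta}.$$

Fix $0<\eta\le MR$ and consider the *band* of iterations with $\eta<\Delta_i\le2\eta$. Its narrow iterations satisfy

$$\|z_i\|\ge c\eta^\theta,\qquad c\eta^{\theta q}\le g_i\le\eta.\tag{2.6}$$

Split the band into *phases*, that is, maximal groups of iterations with the same current point. We shall use the following consequence of the convexity of $g\mapsto g^{-\beta}$: for $\beta,\lambda>0$,

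$$0<g'\le g-\lambda g^{1+\beta}\quad\Longrightarrow\quad (g')^{-\beta}\ge g^{-\beta}+\beta\lambda.\tag{2.7}$$

*Wide iterations.* They form an initial part of a phase. By Lemma 2.2 and (2.7), this part has length at most $C\eta^{-\nu}$. If an SS at iteration $i$ is followed by a wide iteration, then (2.4) gives $\Delta_i\ge(1+m/4)\Delta_{i+1}$. Therefore at most $C$ phases of the band contain wide iterations, and the band has at most $C\eta^{-\nu}$ such iterations.

*Narrow iterations.* A phase has at most $C\eta^{-2\theta}$ of them. For $q>2$, this holds because $g_i^{-2/q}$ increases by at least $c$ at each NS and is at most $C\eta^{-2\theta}$. For $q\le2$, it holds because $g_i^{-1}$ increases by at least $c\eta^{\theta(2-q)}$ and is at most $C\eta^{-\theta q}$.

Each SS decreases $f$ by at least $mg_i\ge c\min\{\eta,\eta^{\theta q}\}$, so the band has at most $C(1+\eta^{1-\theta q})$ phases. If it contains a narrow iteration, then $1\le C\eta^{1-\theta q}$ by (2.6). Hence it contains at most $C\eta^{1-\theta(q+2)}$ narrow iterations.

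Summing the two bounds over $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves the theorem. ∎

Keeping the aggregate cut after an SS is essential to this argument. Without (2.4), the wide iterations would be charged to every phase. For $\theta=1$ that would produce the exponent $p+q-2$ at best, and the comparison of section 6 would no longer apply.

## 3. Reduction to radial terms

A *profile* is a finite, convex, nondecreasing function $h$ on $[0,\infty)$ with $h(0)=0$. We denote its right derivative by $\psi$. The algorithm is well defined for $H=h(\|\cdot\|)$, and

$$\partial H(-z)=\{-rz/\|z\|:\ r\in\partial h(\|z\|)\}\qquad(z\neq0).\tag{3.1}$$

LEMMA 3.1. *Every family satisfying* (U) *has a profile $h$ with the following property. For each $k$ there are dimensions $n_j$ and linear isometries $U_j:\mathbb R^k\to\mathbb R^{n_j}$ such that $H^{(n_j)}\circ U_j\to h(\|\cdot\|)$ uniformly on $B(3/2)$.*

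*Proof.* By (U) and convexity, the functions $H^{(n)}$ have a common Lipschitz constant $L$ on $B(3/2)$. Let $h_n(s)$ be the mean of $H^{(n)}$ on the sphere of radius $s$. These means are profiles and are $L$-Lipschitz on $[0,3/2]$. A subsequence converges uniformly there. Extend its limit with slope $L$ to obtain $h$.

Let $U:\mathbb R^k\to\mathbb R^n$ be a uniformly distributed linear isometry. For fixed $z\in B(3/2)$, Lévy's concentration inequality on the sphere [MS86] gives

$$\Pr\{|H^{(n)}(Uz)-h_n(\|z\|)|>\eta\}\le c_1\exp(-c_2n\eta^2/L^2),$$

with universal constants $c_1,c_2>0$. Apply this to every point of a finite $\eta$-net of $B(3/2)\subset\mathbb R^k$. For large $n$, some $U$ has error at most $\eta$ on the net, and hence at most $(1+2L)\eta$ on the ball. Now let $\eta\to0$ along the subsequence. ∎

We fix such an $h$ and call it the profile of the family. If $H^{(n)}=h_0(\|\cdot\|)$ for all $n$, we take $h=h_0$.

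DEFINITION 3.2. *Let $f$ be the maximum of finitely many affine* pieces. *A run of length $T$ is* rigid *if, at each iteration $i\le T$, there is exactly one pair, exactly one piece attains $f(x_i)$, and the two sides of* (1.2) *are different.*

LEMMA 3.3. *Use the full or the two-cut bundle.*

(i) *If a normalized instance has a rigid run of length $T$ for $H=h(\|\cdot\|)$, with $\Delta_i>\varepsilon$ for all $i\le T$, then $N(\varepsilon)\ge T$.*

(ii) *If $h(s)=0$ for some $s>0$, then $N(\varepsilon)=\infty$ for some $\varepsilon>0$.*

*Proof.* (i) Lift the instance to $\mathbb R^{n_j}$ by using $f\circ U_j^\top$, $f_1\circ U_j^\top$, and $U_j\bar x_1$. The lifted instance is normalized. In any run on it, every cut has its gradient in the range of $U_j$. Applying $U_j^\top$ to the run therefore gives a run on the original instance with $H=H^{(n_j)}\circ U_j$.

We show by induction on $i$ that the current points and the stored cuts of these runs converge to those of the rigid run as $j\to\infty$. Assume this at iteration $i$. The projected pairs satisfy $\|z\|\le1$ and $\|d\|\le L$. The subgradient inequalities in (1.1) pass to the limit. The one for $H$ does so on $B(3/2)$, which is enough because this ball is a neighborhood of $-z$. Every cluster point is thus the unique pair of the rigid run.

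It follows that trial points and aggregate cuts converge. By rigidity, for large $j$ the oracle returns the same piece and (1.2) has the same outcome as in the rigid run. This completes the induction. For large $j$, all $T$ current points of the lifted run have error greater than $\varepsilon$.

(ii) Let $\sigma=\min\{s/2,1\}$. Lift the one-dimensional instance $f(u)=\max\{\sigma u,-\sigma\}$, $f_1(u)=\sigma u$, $\bar x_1=0$. While the trial points exceed $-1$, the model does not change and the projected steps belong to $\partial(H^{(n_j)}\circ U_j)(-\sigma)$. These sets shrink to $\{0\}$ as $j\to\infty$, so $N(\sigma/2)=\infty$. ∎

In the constructions below we write $x=(u,y)$, where $u$ is a scalar and $y$ has coordinates $y_j$. The corresponding unit vectors are $e_u$ and $e_j$.

LEMMA 3.4. *Let $H=h(\|\cdot\|)$, let the model be a finite maximum of cuts, and let $(d,z)$ be a pair with $d\ne0$. Suppose that all cuts active at $\bar x+d$ have the same nonzero coefficient of $u$. The pair is unique if either*

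(i) *$h$ is differentiable at $\|z\|$, or*

(ii) *$z$ is the gradient of a convex combination of active cuts in which two cuts of positive weight have different values at $\bar x$.*

*Proof.* We have $z\ne0$. Any primal solution $d'$ forms a pair with $z$, so it is a multiple of $d$ by (3.1). In case (i), $d'=d$ at once. In case (ii), the convex combination also supports the model at $\bar x+d'$. The two cuts then agree at $\bar x+d$ and at $\bar x+d'$ but not at $\bar x$, which forces $d'=d$.

Any dual solution has the same $u$-coordinate as $z$ and, by (3.1), is parallel to $d$. Hence it equals $z$. ∎

Since $h$ may have kinks, we use the intermediate value theorem in set-valued form. An upper semicontinuous map on an interval, whose values are nonempty compact intervals, has an interval as its range.

## 4. Slow SS sequences

In this section and the next, $h$ is the profile of a family satisfying (U).

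THEOREM 4.1. *Let $h$ be differentiable at $s\in(0,1/14]$, with $r=h'(s)\in(0,1/4]$. For both the full and the two-cut bundle,*

$$N(s/6)\ge\frac1{3136\,rs^2}.$$

Set

$$K=\lfloor(14s)^{-2}\rfloor,\qquad S=\lfloor(4r)^{-1}\rfloor,\qquad T=KS\ge(3136\,rs^2)^{-1}.$$

By Lemma 3.3, it suffices to build a rigid run of length $T$ with $\Delta_i>s/6$. Its SS will occur exactly at the multiples of $K$. We write $i=i_0+k$, where $K$ divides $i_0$ and $1\le k\le K$. With $x_0=\bar x_1$, the current point at iteration $i$ will be $x_{i_0}$.

**4.1. Proof for the full bundle.** Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=(1-m)/4$, and put $\sigma=s\cos\varphi$. For $0\le j\le T$, let $\xi_j=\xi$ if $K$ divides $j$, and $\xi_j=4\xi/3$ otherwise. Define $Y_k=(\xi_0^2+\dots+\xi_{k-1}^2)^{1/2}$, and fix $\xi$ by $Y_K=r\sin\varphi$. Then $\sqrt K\xi\le r\sin\varphi\le\frac43\sqrt K\xi$, so

$$\mu:=\frac{(1-m)\sigma r}{(m+1/4)\xi}\le\frac{32}3s\sqrt K.$$

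Let

$$b=\sigma u,\qquad \ell_j=b+\mu(\xi_j-y_j)-\frac\mu2(\xi_{j-1}-y_{j-1}),$$

where the last term is omitted for $j=0$. The instance is

$$f=\max\{-\sigma/2,\ b,\ \ell_0,\dots,\ell_T\},\qquad f_1=\max\{b,\ell_0\},\qquad \bar x_1=0.$$

All gradients have norm at most $s+\frac{\sqrt5}2\mu\le13s\sqrt K\le1$. The point $(-1/2,\xi_0,\dots,\xi_T)$ attains $f_*=-\sigma/2$, and its squared norm is at most $1/4+(S+1)r^2<1$.

*The trial points.* For each $k$ there is $\varphi_k\in(0,\varphi]$ such that

$$r_k:=Y_k/\sin\varphi_k\in\partial h(s_k),\qquad s_k:=\sigma/\cos\varphi_k.$$

Indeed, the interval $\partial h(\sigma/\cos\vartheta)-Y_k/\sin\vartheta$ is negative for small $\vartheta>0$ and nonnegative at $\vartheta=\varphi$. We take $\varphi_K=\varphi$. Since $s_k\le s$, we have $r_k\le r$.

Define $x_i=x_{i_0}+d_i$, where

$$d_i=-r_k\cos\varphi_k\,e_u+\sum_{j=i_0}^{i-1}\xi_je_j,\qquad z_i=-\frac{s_k}{r_k}d_i.$$

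Then $\|d_i\|=r_k$ and $d_i\in\partial H(-z_i)$. At $x_i$ we have $u\ge-1/4$, $y_j=\xi_j$ for $j<i$, and $y_j=0$ for $j\ge i$.

*The oracle.* At $x_i$, the quantity $(\ell_j-b)/\mu$ is 0 for $j<i$ and is $\xi_i\ge\xi$ for $j=i$. For $j>i$ it is $\xi_j-\xi_{j-1}/2\le5\xi/6$. Thus $\ell_i$ is the only active piece, and $f(x_i)-f_*>\sigma/4>s/6$. This also holds for $i=0$, so the instance is normalized.

*The master problem.* All the stored cuts $b,\ell_0,\dots,\ell_{i-1}$ agree at $x_i$. Put

$$\lambda_j=\frac{s_k}{\mu r_k}\sum_{l=\max\{j,i_0\}}^{i-1}2^{j-l}\xi_l>0\qquad(0\le j<i).$$

Comparing coordinates gives $z_i=\nabla b+\sum_j\lambda_j\nabla(\ell_j-b)$. By the Cauchy–Schwarz inequality,

$$\sum_j\lambda_j\le\frac{2s_k\sqrt K\,Y_k}{\mu r_k}\le\frac{2s\sqrt K\sin\varphi}{\mu}\le\frac{m+1/4}{2\cos\varphi}<1.$$

Hence $(d_i,z_i)$ is a pair. It is unique by Lemma 3.4(ii), applied to $b$ and $\ell_{i_0}$.

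*The descent test.* After division by $\mu\xi$, the left side of (1.2) is $4/3$ for $k<K$ and is 1 for $k=K$. The right side is

$$1-m+(m+1/4)\frac{r_k\cos\varphi_k}r.$$

This is always at most $5/4$. For $k=K$ it exceeds 1, because $\cos\varphi>4/5>m/(m+1/4)$. The run is therefore the announced one, and it is rigid. ∎

**4.2. Proof for the two-cut bundle.** Now choose $\varphi\in(0,\pi/4)$ with $\tan^2\varphi=(1-m)/(7m+1)$. Put

$$\sigma=s\cos\varphi,\qquad \xi=\frac{r\sin\varphi}{\sqrt K},\qquad\omega=\frac{s\xi^2}r,\qquad X_j=\frac{y_j}\xi\quad(0\le j\le T+K).$$

For $0\le i\le T$, let $\Lambda_i=7K$ if $K$ divides $i$, and $\Lambda_i=6K-2k$ otherwise. Define

$$a_i=\sigma u-\omega\sum_{j=i}^{i+K-1}X_j,\qquad \ell_i=a_i+\omega\Lambda_i(X_i-X_{i+K}).$$

Take $f=\max\{-\sigma/2,a_0,\ell_0,\dots,\ell_T\}$ and $f_1=\max\{a_0,\ell_0\}$. The initial point has $u=0$ and $X_j=\mathbf 1[j<K]$. We have $\|\nabla a_i\|=s$ and $\|\nabla\ell_i\|\le s+7\sqrt{2K}\,s\le1$. The minimizer $(-1/2,0)$ is within distance 1 of $\bar x_1$.

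*The trial points.* Set $z_i=\nabla a_i$ and $d_i=-(r/s)z_i$. Then $x_i=x_{i_0}+d_i$ has $u\ge-1/4$ and

$$X_j=\mathbf 1[j<i_0+K]+\mathbf 1[i\le j<i+K].$$

*The master problem.* At $x_i$ we have $X_{i-1}=X_{i-1+K}=1$, so $a_{i-1}$ and $\ell_{i-1}$ agree there. Also,

$$a_i=a_{i-1}+(\ell_{i-1}-a_{i-1})/\Lambda_{i-1}.$$

Thus $(d_i,z_i)$ is a pair for the model $\max\{a_{i-1},\ell_{i-1}\}$, with aggregate cut $a_i$. It is unique by Lemma 3.4(i).

*The oracle.* Let $V_l$ be the value of $(\ell_l-\sigma u)/\omega$ at $x_i$. If $k<K$, then $X_l-X_{l+K}=2$ exactly for $l=i_0+k'$ with $k\le k'<K$. For these indices $V_l=10K-2k'-k$, and for all others $V_l\le7K$. The unique maximum is $V_i=10K-3k$.

If $K$ divides $i$, including $i=0$, then $X_l-X_{l+K}$ is 1 for $i\le l<i+K$ and is 0 otherwise. So $V_i=6K$, and every other $V_l$ is at most $6K-2$. In both cases $\ell_i$ is the only active piece, and $f(x_i)-f_*>\sigma/4>s/6$.

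*The descent test.* At $x_i$ we have $a_i-\sigma u=-(2K-k)\omega$. Therefore $\delta_i=sr\cos^2\varphi+(8K-k)\omega$, and the choice of $\varphi$ gives

$$(1-m)\delta_i/\omega=8K+(1-m)(K-k).$$

The left side of (1.2), divided by $\omega$, is $8K+4(K-k)$ for $k<K$ and is $7K$ for $k=K$. The test has the required outcome, with strict inequality. ∎

## 5. Slow NS sequences

THEOREM 5.1. *Let $h$ be differentiable at $s\in(0,1/200]$, with $r=h'(s)$. Let $0<\varepsilon\le\min\{\psi(s/2)/100,\ 1/2\}$. For both the full and the two-cut bundle,*

$$N(\varepsilon)\ge\frac\varepsilon{sr}-10.$$

We may assume $\varepsilon>10sr$. In both constructions the current point stays at 0, where the error is $2\varepsilon$. It again suffices to produce a rigid run.

**5.1. Proof for the full bundle.** Put $\sigma=s/\sqrt3$, $\omega=2sr$, and $J=\lfloor\varepsilon/\omega\rfloor-2\ge3$. Define

$$b_j=j\omega-\sigma(u+y_j-y_{j-1})\quad(3\le j\le J+2),$$

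$$A_j=b_{j+2}+\frac{y_j}2,\qquad B_j=b_{j+2}-\frac{y_j}4\quad(1\le j\le J).$$

The nearly flat cut $b_{j+2}=(A_j+2B_j)/3$ becomes available once both $A_j$ and $B_j$ are known. Take

$$f=\max\{\varepsilon,\ 3\varepsilon-u,\ A_1,B_1,\dots,A_J,B_J\},\qquad f_1=\max\{3\varepsilon-u,A_1,B_1,A_2\}.$$

Then $f$ is 1-Lipschitz, $f(0)=3\varepsilon$, and $f_*=\varepsilon$ is attained at $2\varepsilon e_u$. The instance is normalized.

The run consists of stages $j=3,\dots,J$. Stage $j$ starts with the cuts $3\varepsilon-u$, $A_1,\dots,A_{j-1}$, and $B_1,\dots,B_{j-2}$. It makes two NS, which add $A_j$ and $B_{j-1}$ in this order. The total is $2(J-2)\ge\varepsilon/(sr)-10$ iterations.

Both trial points of stage $j$ will have the form

$$x=\rho(e_u-e_{j-1}+v),\qquad \rho>0,\qquad\psi(s/2)\le\|x\|\le r.\tag{5.1}$$

Here either $v=e_j$, or $v\in\operatorname{span}\{e_{j-1},\dots,e_{j+2}\}$ and $\|v\|\le1/8$. At any such point $\|x\|\le2\rho$, so $\rho\ge50\varepsilon$. Since $\|\nabla b_l\|=s$,

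$$-\rho/100\le b_l(x)\le3\rho/100\qquad\text{for all }l.\tag{5.2}$$

Consequently $3\varepsilon-u$ and $A_{j-1}$ are strictly below $b_j$ at $x$. For $l\le j-2$ we have $y_l=0$, and $\omega\ge2s\|x\|$ gives

$$A_l(x)=B_l(x)=b_{l+2}(x)\le b_j(x),$$

with equality for $l=j-2$. Thus $b_j$ supports the initial model of the stage at every point (5.1). All active cuts there have $u$-coefficient $-\sigma$.

*First NS.* Take $z=\nabla b_j$, $v=e_j$, and $\rho=r/\sqrt3$. Then $(x,z)$ is a pair, and it is unique by Lemma 3.4(i). Call $A_l-b_{l+2}$ and $B_l-b_{l+2}$ the *excesses* of these pieces. At $x$, the excess of $A_j$ is $\rho/2$, and all other excesses are at most $\rho/4$. By (5.2), $A_j$ is the only active piece and $f(x)>\rho/5>f(0)$. Hence (1.2) fails strictly.

*Second NS.* We have $(A_j-b_j)(x)=2\omega+w\cdot x$, where

$$w=\tfrac12e_j+\sigma w',\qquad w'=e_j+e_{j+1}-e_{j+2}-e_{j-1}.$$

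For $\lambda\in[1.8\sigma,2.2\sigma]$, put

$$z=\nabla b_j+\lambda w=-\sigma(e_u-e_{j-1}+v),\qquad v=\Big(1-\frac\lambda{2\sigma}\Big)e_j-\lambda w'.$$

Then $\|v\|\le0.1+4.4\sigma<1/8$ and $s/2<\|z\|<s$. By (3.1), every $x\in\partial H(-z)$ has the form (5.1). It satisfies

$$\Big|\frac{w\cdot x}\rho-\frac12\Big(1-\frac\lambda{2\sigma}\Big)\Big|\le5\sigma<\frac1{60}.$$

So $(A_j-b_j)(x)>0$ at $\lambda=1.8\sigma$. At $\lambda=2.2\sigma$ it is at most $2\omega-\rho/30$, which is negative because $\omega\le\varepsilon/5\le\rho/250$. Hence $A_j(x)=b_j(x)$ for some intermediate $\lambda$ and some $x\in\partial H(-z)$.

Since $z=(1-\lambda)\nabla b_j+\lambda\nabla A_j$, this $(x,z)$ is a pair for the model that includes $A_j$. It is unique by Lemma 3.4(ii), applied to $A_j$ and $A_{j-2}$. At $x$, the excess of $B_{j-1}$ is at least $7\rho/32$, and all other excesses are at most $\rho/16$. By (5.2), $B_{j-1}$ is the only active piece and $f(x)>\rho/5>f(0)$. This completes the stage. ∎

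**5.2. Proof for the two-cut bundle.** Put $\sigma=s/\sqrt2$, $\rho=r/\sqrt2\ge70\varepsilon$, and $T=\lfloor\varepsilon/(\sigma\rho)\rfloor\ge\varepsilon/(sr)$. For $1\le i\le T$, define

$$a_i=i\sigma\rho-\sigma(u+y_i),\qquad\ell_i=a_i+\frac{4\varepsilon}\rho(\rho+y_i-y_{i+1}),\qquad x_i=\rho(e_u+e_i).$$

Take

$$f=\max\{5\varepsilon,\ 7\varepsilon-u,\ a_1,\ \ell_1,\dots,\ell_T\},\qquad f_1=\max\{7\varepsilon-u,a_1\}.$$

This instance is normalized, with $f(0)=7\varepsilon$ and $f_*=f(2\varepsilon e_u)=5\varepsilon$. Note that $|a_l(x_i)|\le\varepsilon$ for all $l$ and $i$.

We have $x_i=\nabla H(-\nabla a_i)$. At $x_1$, only $a_1$ is active in $f_1$. For $i>1$, the cuts $a_{i-1}$ and $\ell_{i-1}$ agree at $x_i$, and

$$a_i=a_{i-1}+\frac{\sigma\rho}{4\varepsilon}(\ell_{i-1}-a_{i-1})$$

is a convex combination of them. By Lemma 3.4(i), $(x_i,\nabla a_i)$ is the unique pair at iteration $i$, and its aggregate cut is $a_i$.

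Finally, $\ell_i(x_i)\ge7\varepsilon$, while all other pieces are at most $5\varepsilon$ at $x_i$. Since $f(x_i)\ge f(0)$ and $\delta_i\ge6\varepsilon$, the test fails strictly. The run is rigid. ∎

## 6. The optimal stabilizing term

THEOREM 6.1. *Fix $m\in(0,1)$, $p>1$, and $t>0$, and use the term* (2.1). *For both the full and the two-cut bundle,*

$$N(\varepsilon)\asymp\varepsilon^{-\max\{q+1,\ p-1\}}\qquad(\varepsilon\to0).$$

*The exponent has a unique minimum, equal to $1+\sqrt2$, at $p=2+\sqrt2$.*

*Proof.* The upper bound is Theorem 2.4. Here $\psi(s)=ts^{q-1}$. Theorem 4.1 with $s=6\varepsilon$ gives the exponent $q+1$. Theorem 5.1 with $\varepsilon=\psi(s/2)/100$ gives $N(\varepsilon)\ge c/s-10$, where $s\asymp\varepsilon^{p-1}$.

As $p$ increases, $p-1$ increases and $q+1=2+1/(p-1)$ decreases. They coincide when $p-1=1+\sqrt2$. ∎

THEOREM 6.2. *Fix $m\in(0,1)$ and any family satisfying* (U), *and use the full or the two-cut bundle. Then*

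$$\limsup_{\varepsilon\to0}\ \varepsilon^{1+\sqrt2}N(\varepsilon)>0.$$

*If this upper limit is finite, then the profile satisfies $h(s)\asymp s^{\sqrt2}$ near* 0. *If in addition $D^{(n)}(d)$ is a function of $\|d\|$ independent of $n$, then $D^{(n)}(d)\asymp\|d\|^{2+\sqrt2}$ near* 0.

*Proof.* Let $\kappa=1+\sqrt2$, so that $\kappa=2+1/\kappa$. In this proof, constants may depend on the family. We may assume $N(\varepsilon)\le C\varepsilon^{-\kappa}$ on $(0,1]$. By Lemma 3.3(ii), $\psi(s)>0$ for all $s>0$. Put

$$\chi(s)=\psi(s)s^{-1/\kappa}.$$

Apply Theorem 5.1 with $\varepsilon=c_0\psi(s/2)$, where $c_0=\min\{1/100,\,1/(2\psi(1))\}$. This gives $\psi(s/2)^{1+\kappa}\le Cs\psi(s)$, or equivalently

$$\chi(s/2)^{1+\kappa}\le C_1\chi(s).\tag{6.1}$$

The inequality is obtained at the points $s<1/200$ where $h$ is differentiable. It extends to all of $(0,1/200)$ by right continuity.

Choose $Q$ such that $Q^\kappa\ge C_1$ and $\chi\le Q$ on $[1/800,1/400]$. By (6.1), $\chi(s)\le Q$ implies $\chi(s/2)\le Q$. Hence $\chi\le Q$ on $(0,1/400]$.

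In particular $\psi(s)\to0$ as $s\to0$. So Theorem 4.1 applies at all small differentiability points, and it gives

$$N(s/6)\ge\frac{s^{-\kappa}}{3136\,\chi(s)}\ge\frac{s^{-\kappa}}{3136\,Q}.$$

This proves the first claim. Together with the assumed bound on $N$ and right continuity, it also shows that $\chi$ is bounded away from zero near 0. Thus $\psi(s)\asymp s^{\sqrt2-1}$, and integration gives $h(s)\asymp s^{\sqrt2}$ on some interval $(0,s_0]$.

In the radial case, $D^{(n)}(d)=\sup_{s\ge0}\{s\|d\|-h(s)\}$. For $\|d\|\le\psi(s_0)$, the supremum can be restricted to $[0,s_0]$. The last claim follows, since $2+\sqrt2$ is the exponent conjugate to $\sqrt2$. ∎

## 7. Extensions

**7.1. Growth conditions.** Suppose that $f$ has Hölder growth of order $\varrho\in(1,2]$, meaning that (2.5) holds with $1-\theta=1/\varrho$. With $p=\varrho$, Theorem 2.4 gives $O(\varepsilon^{-(2-2/\varrho)})$ for every fixed $t$. This is the optimal order obtained in [DG23, Theorem 2.6] through a proximal parameter that depends on $f_*$ and on the growth constant. Here only $\varrho$ must be known. Under sharp growth ($\theta=0$), any $p\in(1,2]$ gives $O(\varepsilon^{-(2-2/p)})$, an exponent as small as desired.

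The preferred term thus depends on the class of functions. For $p=2+\sqrt2$, the bound of Theorem 2.4 does not improve under (2.5).

**7.2. Varying $t$.** Theorem 2.4 remains true if $t$ varies in an interval $[\underline t,\bar t]\subset(0,\infty)$ and does not increase at NS. Decreasing $t$ decreases $H$, so (2.3) is preserved. In (2.4), the factor 2 becomes $1+\bar t/\underline t$. The rest of the proof changes only in its constants.

**7.3. Solving the master problem.** With two cuts, the dual master problem is a convex minimization over a segment. For any model, if $z_i\ne0$, then (1.1) shows that $d_i$ also solves the quadratic master problem with stabilizing term $\|d\|^2/(2\tau_i)$, where $\tau_i=t\|z_i\|^{q-2}$. The optimal term can therefore be read as the implicit rule $\tau_i=t\|z_i\|^{\sqrt2-2}$ for the ordinary proximal bundle method.

## 8. Comparisons

**8.1. Other bundle approaches.** The class of stabilizing terms and the dual viewpoint come from [Fr02]; nonquadratic terms appear earlier in [Au87]. Inequality (2.3) is the one-dimensional dual estimate of [Fr02, section 5.2]. That paper does not bound the total number of iterations in terms of $\varepsilon$.

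For the quadratic term with an arbitrary constant parameter, the bound $O(\varepsilon^{-3})$ is due to Kiwiel [Ki00]. It is also the bound for that setting in Díaz and Grimmer [DG23], and the one recalled by Liao and Zheng [LZ26a]. We follow the scheme of [Ki00, DR17, DG23], which bounds the progress of an SS and the length of an NS sequence separately. A quadratic counterpart of (2.4) is in [LZ26b, Proposition 4.1]. Our analysis adds two observations for $p>2$. Narrow iterations stay away from the singularity of $\nabla^2H$ at 0, and the phases that may approach it are rare.

We do not improve on the oracle complexity $\Theta(\varepsilon^{-2})$ of (0.1) [NY83]. Bundle methods can reach that order by other means:

- tuning the parameter to $\varepsilon$ or to $f_*$ [DG23];
- using a descent test that involves $\varepsilon$ [LM21];
- level stabilization on a compact set [LNN95].

Section 6 determines how much of the gap between the exponents 3 and 2 can be closed by the choice of $D$ alone.

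**8.2. Proximal methods and lower bounds.** Powers of the norm and more general convex terms are used in high-order and anisotropic proximal point methods [AN21, LP23]. Doikov [Do22] gives oracle lower bounds for functions regularized by a power of the norm. These results do not cover the combined cost of SS and NS under the test (1.2).

The functions of section 4 build on the coordinate-by-coordinate hard functions of Nemirovski and Yudin [NY83]. Section 5 is in the spirit of Nemirovski's example of the instability of the cutting plane method [HL93, section XV.1.1]. Lemma 3.1 is Milman's concentration argument for Dvoretzky's theorem [MS86], applied to $D^*$. To our knowledge, the minimax choice of a fixed stabilizing term has not been studied before.

## 9. Conclusions

A fixed nonquadratic stabilizing term can be polynomially faster than a fixed quadratic one in the worst case. For Lipschitz convex functions, replacing $\|d\|^2$ by $\|d\|^{2+\sqrt2}$ lowers the dimension-free exponent from 3 to $1+\sqrt2$. It requires no knowledge of $M$, $R$, $f_*$, or $\varepsilon$, and two cuts suffice. For the full and the two-cut bundle, with the worst case defined in section 1.3, this exponent is optimal among all families satisfying (U).

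The upper bound holds for every model update satisfying (1.3), while the lower bounds concern the two classical updates. We do not know whether an intermediate update, designed together with the stabilizing term, can have a smaller exponent.
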